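\documentclass[10pt,final,journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{The Load-aware Spectrum Access Game:\\ Short Proofs by Direct Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter revisits the spectrum access game of Xu \emph{et al.}, in which every vertex of a finite undirected graph selects a prescribed number of channels and pays for its overlaps with its neighbors. Their main theorem states that the game has an exact potential and that every minimizer of the aggregate interference is a pure Nash equilibrium. We prove it for all graphs and loads by inspecting one double sum. The proof removes the original case analysis, which contains an incorrect step. It is a direct form of the known argument for symmetric pairwise interactions, and its gain over that argument is only one of presentation. We also derive the equilibrium interference bound without enumerating channel sets, show that it can be attained, and bound the number of improving updates when simultaneous updaters are non-adjacent.
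\end{abstract}

\begin{IEEEkeywords}
Small cell networks, dynamic spectrum access, graphical game, potential game.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ense} small cell networks reuse a limited pool of channels. A busy cell needs several channels, and it disturbs only the cells close to it. Xu \emph{et al.} \cite{Xu} modeled these two features by a game on a graph. Their main theorem says that this is an exact potential game in the sense of \cite{MS}, and that the allocations of least aggregate interference are Nash equilibria (NE). They also bounded the interference at an NE and established the convergence of a parallel best response (BR) algorithm.

However, their analysis is longer than necessary in two places: i) the proof of the main theorem separates the channels into three classes and the players into three classes, and the utility changes it assigns to the neighbors can be wrong for loads above one; ii) the equilibrium bound is obtained by summing over all channel sets of a player and evaluating a ratio of binomial coefficients. This letter offers the following:
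\begin{enumerate}
\item The main theorem is proved in full generality from the definitions. The proof has no cases, constructs no auxiliary object, and invokes no earlier result.
\item The equilibrium bound is reduced to a comparison of two means, and is shown to be attained on a cycle of four cells. The convergence theorem, in which simultaneous updaters are non-adjacent, is proved with an explicit bound on the number of updates.
\end{enumerate}

The underlying ideas are known, and the closest earlier work is as follows. i) Ui \cite{Ui} proved that games with bilateral symmetric interactions have an exact potential; see \cite[Theorem~8]{Yamamoto} for the statement and \cite[Proposition~1]{Lin} for a recent treatment. The game of \cite{Xu} belongs to this class. ii) Verifying a potential by showing that its difference from a player's utility ignores that player's action is the standard coordination--dummy criterion \cite[Theorem~7]{Yamamoto}. iii) For unit loads the game is equivalent to the max-$k$-cut game \cite{Hoefer}. Kun, Powers and Reyzin \cite[Propositions~1 and~2]{Kun} give a potential, an update count and a pigeonhole bound for that case, and our proofs of Theorems~\ref{tm:bound} and~\ref{tm:convergence} adapt their arguments to arbitrary loads.

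The simplest earlier proof of the main theorem that we know is Ui's argument specialized to this game. It defines a potential as a sum over edges, isolates the edges at the deviating player, and identifies the potential with minus half the objective. Working with the objective itself merges these three steps into one. The mechanism is the same, so while our proof is substantially simpler than that of \cite{Xu}, it falls short of being essentially simpler than Ui's.

Section II fixes the model. Section III states and proves the three theorems, numbered as in \cite{Xu}. Section IV discusses two examples, and Section V concludes.

\section{System Model and Problem Formulation}
Let $\mathcal{N}=\{1,\dots,N\}$ be the set of small cell access points (SAPs) and $\mathcal{M}=\{1,\dots,M\}$ the set of channels. Interference is described by a simple undirected graph $\mathcal{G}=(\mathcal{N},E)$. The neighbor sets $\mathcal{J}_n$ therefore satisfy\footnote{Read literally, the distance formula for $\mathcal{J}_n$ in \cite{Xu} includes $n$ itself. The example in Fig.~1 of that paper, where one cell has interference level zero, shows that $n$ is meant to be excluded.}
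\begin{equation}
\label{eq:graph}
n\notin\mathcal{J}_n,\qquad j\in\mathcal{J}_n\iff n\in\mathcal{J}_j.
\end{equation}
In \cite{Xu}, two SAPs are adjacent when their distance is below a threshold $d_0$. No geometric assumption is needed here.

SAP $n$ has an integer load $K_n$ with $1\le K_n\le M$, and selects a set $a_n\subseteq\mathcal{M}$ of $K_n$ channels. Under the profile $a=(a_1,\dots,a_N)$, its interference level is
\begin{equation}
\label{eq:level}
s_n(a)=\sum_{j\in\mathcal{J}_n}|a_n\cap a_j|.
\end{equation}
This is the quantity defined in \cite{Xu}, because $|a_n\cap a_j|$ counts the pairs $(e,f)\in a_n\times a_j$ with $e=f$. The aggregate interference level is
\begin{equation}
\label{eq:total}
S(a)=\sum_{i\in\mathcal{N}}s_i(a)
=\sum_{i\in\mathcal{N}}\sum_{j\in\mathcal{J}_i}|a_i\cap a_j|,
\end{equation}
and the allocation problem is
\begin{equation}
P1:\qquad \min_a\; S(a).
\end{equation}
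A profile is a \emph{local optimum} of $P1$ if no change of a single set $a_n$ lowers $S$.

\section{Graphical Game Model and Distributed Learning Algorithm}

\subsection{The Game and Its Equilibria}
The players of the game $\mathcal{F}$ are the SAPs. The action set $\mathcal{A}_n$ of player $n$ consists of all $K_n$-element subsets of $\mathcal{M}$, and its utility is $u_n=-s_n$. We write $(a'_n,a_{-n})$ for the profile obtained from $a$ by replacing $a_n$ with $a'_n$.

\noindent\textbf{Definition 1 (Nash equilibrium).} A profile $a$ is a pure strategy NE if $u_n(a)\ge u_n(a'_n,a_{-n})$ for every $n$ and every $a'_n\in\mathcal{A}_n$.

\noindent\textbf{Definition 2 (Exact potential game \cite{MS}).} The game is an exact potential game (EPG) with potential $\Phi$ if
\begin{equation}
\label{eq:EPG}
u_n(a'_n,a_{-n})-u_n(a)=\Phi(a'_n,a_{-n})-\Phi(a)
\end{equation}
for every profile $a$, every $n$ and every $a'_n\in\mathcal{A}_n$.

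\begin{theorem}
\label{tm:potential}
For every graph and all loads as in Section II, $\mathcal{F}$ is an EPG with potential $\Phi=-S/2$. Its pure strategy NE are exactly the local optima of $P1$. In particular, every global optimum of $P1$ is a pure strategy NE, and at least one such NE exists.
\end{theorem}

\begin{IEEEproof}
In the double sum (\ref{eq:total}), the action $a_n$ occurs only in the terms with $i=n$ and the terms with $j=n$. By (\ref{eq:graph}), these two groups are disjoint and each adds up to $s_n$. Hence any change of $a_n$ alone changes $S$ by exactly twice the change in $s_n$, which is (\ref{eq:EPG}) for $\Phi=-S/2$.

A unilateral change thus benefits its player if and only if it lowers $S$, so the NE are the local optima. These include the global optima, which exist because there are finitely many profiles.
\end{IEEEproof}

\begin{theorem}
\label{tm:bound}
At every pure strategy NE $a$ of $\mathcal{F}$, each player $n$ satisfies $s_n(a)\le\frac{K_n}{M}\sum_{j\in\mathcal{J}_n}K_j$. Consequently, the aggregate utility $U=-S$ satisfies
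\begin{equation}
\label{eq:bound}
U(a)\ge-\frac{1}{M}\sum_{n\in\mathcal{N}}\sum_{j\in\mathcal{J}_n}K_nK_j.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $h_n(c)$ be the number of neighbors of $n$ that use channel $c$. These numbers do not depend on $a_n$, and $s_n(a)=\sum_{c\in a_n}h_n(c)$. At an NE, player $n$ therefore holds $K_n$ channels with the smallest values of $h_n$. The mean of the $K_n$ smallest values is at most the mean of all $M$ values, so
\begin{equation}
\frac{s_n(a)}{K_n}\le\frac{1}{M}\sum_{c\in\mathcal{M}}h_n(c)
=\frac{1}{M}\sum_{j\in\mathcal{J}_n}K_j.
\end{equation}
The equality holds because neighbor $j$ is counted on exactly $K_j$ channels. Multiplying by $K_n$ and summing over $n$ gives (\ref{eq:bound}).
\end{IEEEproof}

Two further facts can be read off this proof:
\begin{itemize}
\item A best response is found by sorting the $M$ numbers $h_n(c)$. There is no need to search through all $\binom{M}{K_n}$ actions.
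\item If $M\ge K_n+\sum_{j\in\mathcal{J}_n}K_j$, then at least $K_n$ channels have $h_n(c)=0$. Player $n$ is then free of interference at every pure strategy NE.
\end{itemize}

\subsection{Autonomous Best Response Learning}
In the algorithm of \cite{Xu}, the SAPs that can improve their utility compete for the right to update by means of random backoff timers. The first timer to expire produces a winner, and every winner silences its neighbors. As in \cite{Xu}, this contention mechanism is assumed to operate without error. Only two of its properties matter: there is a winner whenever there is a contender, and no two winners are adjacent.

\medskip
\noindent\emph{\textbf{Algorithm 1} (Autonomous BR, after \cite{Xu}).} Start from any profile $a^{(0)}$. While some player can strictly improve its utility, perform the following round:
\begin{enumerate}
\item Select a nonempty set of pairwise non-adjacent players, each of which can strictly improve.
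\item Let the selected players switch simultaneously to best responses to the current profile.
\end{enumerate}

\begin{theorem}
\label{tm:convergence}
For every initial profile and every choice of the selected sets, Algorithm 1 stops at a pure strategy NE of $\mathcal{F}$, and hence at a local (possibly global) optimum of $P1$. The total number of individual updates, and so also the number of rounds, is at most
\begin{equation}
\label{eq:steps}
\frac{S(a^{(0)})}{2}\le\sum_{\{i,j\}\in E}\min(K_i,K_j).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Carry out the updates of a round one after another, which gives the same final profile. No neighbor of a selected player $n$ moves in that round, so the update of $n$ still lowers the integer $s_n$ by at least one. By Theorem~\ref{tm:potential}, it lowers $S$ by at least two. Since $S\ge0$, there are at most $S(a^{(0)})/2$ updates in total. Every round contains an update, so the algorithm stops, and by its stopping rule it does so at an NE. Finally, each edge $\{i,j\}$ contributes $2|a_i\cap a_j|\le2\min(K_i,K_j)$ to (\ref{eq:total}), which gives the inequality in (\ref{eq:steps}).
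\end{IEEEproof}

\textbf{Remark.} i) The proofs of Theorems~\ref{tm:potential} and~\ref{tm:convergence} are unchanged if each $\mathcal{A}_n$ is restricted to an arbitrary nonempty family of $K_n$-element sets, such as contiguous blocks of channels. Our proof of Theorem~\ref{tm:bound} does use the unrestricted action sets. ii) Theorem~\ref{tm:convergence} remains valid if the selected players make arbitrary strict improvements in place of best responses.

\section{Examples and Discussion}
The first example shows why it helps to avoid classifying the neighbors. The proof in \cite{Xu} asserts that a neighbor gains exactly one unit of utility if it uses a channel released by the deviating player, and loses exactly one if it uses a newly acquired channel. Take two adjacent SAPs with $M=4$ and $K_1=K_2=2$, and let SAP~1 move from $\{1,2\}$ to $\{3,4\}$. If $a_2=\{1,2\}$, then SAP~2 gains two units. If $a_2=\{2,3\}$, then it belongs to both classes and its utility does not change. The assertion fails in both cases, although the potential identity derived from it is correct. The proof of Theorem~\ref{tm:potential} never needs the utility change of an individual neighbor.

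The second example concerns the quality of equilibria. Let $\mathcal{G}$ be the cycle on four SAPs, which arises from the corners of a square of side $0.8\,d_0$. Give every SAP the load $K$, let $M=2K$, and split $\mathcal{M}$ into two halves $A$ and $B$. Under the profile $(A,A,B,B)$, listed around the cycle, every SAP has one neighbor using $A$ and one using $B$. Thus $h_n(c)=1$ for all $n$ and $c$, all actions of a player are equally good, and the profile is an NE with $U=-4K$. The right side of (\ref{eq:bound}) is $-8K^2/(2K)=-4K$, so the bound is attained. The profile $(A,B,A,B)$ has $S=0$, so an NE need not be a global optimum. For $K=1$, this is the two-color case of the example in \cite[Proposition~2]{Kun}.

\section{Conclusion}
On an undirected interference graph, the part of the aggregate interference that involves a given cell is twice that cell's own interference level. This instance of the known symmetric interaction principle proves the main theorem of \cite{Xu} for arbitrary loads. Together with integrality, it bounds the number of improving updates when simultaneous updaters are non-adjacent. The equilibrium bound requires only the separate observation that a best response takes the least occupied channels.

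\end{document}
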